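# The P-Norm Push on a Preference Graph: Almost-Linear Time for Every Amount of Push

Claude

*Autonomous unpublished manuscript*

## Abstract

The P-Norm Push ranks items by minimizing the $\ell_p$-norm of their "heights," so that a larger $p$ presses harder on items placed too high. We study the cost of this minimization for the exponential loss on an arbitrary weighted preference graph, with one free score per item. We give a randomized algorithm that reaches inverse-polynomial relative accuracy in $m^{1+o(1)}$ real arithmetic operations, where $m$ is the size of the graph. The bound is uniform over all $p\in[1,\infty]$. We assume only that the logarithms of the weights are polynomially bounded and that the preferences contain a cycle; otherwise the infimum is zero. For polynomially bounded weights, the same bound holds for the exponential price function. The proof reduces the push to RankBoost problems on a dense graph of random walks, with a loss independent of $p$. It then constructs a sparse model of that graph which remains valid when the scores change by large amounts.

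**Keywords:** ranking, RankBoost, matrix balancing, sparsification, minimum-cost flow

## 1. Introduction

Ranked lists are often built from preferences that contradict one another, such as match results or pairwise judgments. No list can respect all of them, so one must decide which mistakes matter most. The P-Norm Push of Rudin (2009) measures, for each item, how far it sits above the items that should beat it, and charges the $p$th power of that quantity. With $p=1$ this is the objective of RankBoost (Freund et al., 2003). As $p$ grows, the most overrated items dominate.

Rudin's generalization bounds weaken as $p$ grows. We ask whether computation must also become harder. Her coordinate descent algorithm comes without a running time bound, and her Section 9.2 raises the possibility of optimizing the limit $p=\infty$ directly. We show that, when every item has its own score, almost-linear time suffices for every $p$.

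The two ends of the range are classical problems. At $p=1$ the problem is matrix balancing. Cohen et al. (2017b) give an algorithm whose time is nearly linear in the input size and linear in the spread of the optimal scores. The minimum-cost flow method of Chen et al. (2022) handles such edge-separable convex problems in almost-linear time. At $p=\infty$ the optimal value is the spectral radius of the preference matrix. Ahmadinejad et al. (2019) compute it in almost-linear time up to factors polylogarithmic in the condition numbers of the Perron vectors, which can be exponentially large.

Our subject is the range between these ends. There the objective is not a sum over edges, and the optimality condition is not an eigenvalue equation. The Hessian can have positive off-diagonal entries, so it is not a graph Laplacian. This also separates the problem from the $p\to q$ norm of a nonnegative matrix, for which Pirazzini and Spielman (2026) use symmetric M-matrices. We know of no earlier almost-linear bound at high accuracy for large finite $p$, or for the exponential price.

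Several tools come from earlier work. We use the asymmetric matrix approximation of Cohen et al. (2017a), the short-cycle sampling of Chu et al. (2018), and the treatment of products by Ahmadinejad et al. (2023). Unbiased degree-preserving sampling also appears in Cohen et al. (2018). Our thinning of walks extends an elimination identity of Kyng et al. (2016). Conjugating by exponentials to prove decay is the method of Combes and Thomas (1973) and Davies (1987). Distances defined through logarithms of entries of an inverse are used by Farfan et al. (2025) for symmetric systems.

Section 2 defines the objective and states the main theorem, and Section 3 illustrates the principal obstacle. Section 4 gives the reduction to RankBoost, Section 5 states the sparse model theorem, and Section 6 presents the algorithm. Open problems are in Section 7. Sections 8 and 9 and the Appendix contain the longer proofs.

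The contributions are a running time bound that is uniform in $p$, a reduction to RankBoost whose loss does not depend on $p$, and a sparsification of directed random walks that preserves an exponential objective.

## 2. The Objective on a Preference Graph

There are $n$ items and a nonnegative matrix $A=(a_{ki})$. An arc $k\to i$ of weight $a_{ki}>0$ says that $i$ should be ranked above $k$. Loops are allowed. Let $m$ be $n$ plus the number of arcs. For scores $f\in\mathbb R^n$, define the heights and the objective by

$$H_k(f):=\sum_i a_{ki}\,e^{-(f_i-f_k)},\qquad R_p(f):=\sum_k H_k(f)^p,\qquad R_p^*:=\inf_f R_p(f).$$

This is a weighted form of the crucial pairs objective of Rudin (2009, Section 7), with the exponential loss and one indicator weak ranker per item. If the graph is acyclic, spreading the scores along a topological order drives all heights to zero. If it has a cycle, some arc of the cycle has $f_k\ge f_i$, so $R_p^*>0$.

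We count operations on real numbers: arithmetic, comparisons, $\exp$, $\ln$, random draws, and rounding to integers of $O(\log n)$ bits.

**Theorem 1** *Fix $C\ge1$. There is a randomized algorithm with the following guarantee. Suppose the graph contains a directed cycle and every nonzero weight satisfies $|\ln a_{ki}|\le n^C$. Given any $p\in[1,\infty]$, with probability at least $1-n^{-C}$ the algorithm uses $m^{1+o(1)}$ operations and returns $f$ with*

$$\|H(f)\|_p\le(1+n^{-C})\inf_{f'}\|H(f')\|_p .$$

*The $o(1)$ term depends on $C$, but not on $p$ or the weights.*

Rudin suggests two steep price functions, $r^p$ with large $p$ and $e^r$. Uniformity in $p$ covers both.

**Corollary 2** *Under the assumptions of Theorem 1, and with the same bounds on time and probability, each of the following can be minimized within a factor $1+n^{-C}$:*

*(a) $R_p$ itself, for $1\le p\le n^C$;*

*(b) $\sum_k e^{H_k(f)}$, provided all weights are at most $n^C$.*

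Throughout, $n$ is large. "Polynomially bounded" means at most $n^{O(1)}$, with an exponent depending only on $C$. The constants in $O(\cdot)$ and $\lesssim$ also depend only on $C$. "With high probability" means with failure probability $n^{-c}$, for a constant $c$ as large as we need. Functions of vectors and inequalities between matrices are entrywise.

We use the following published algorithms. Three further tools are stated in the Appendix.

- **(F1)** Let $L=sI-M$, where $M\ge0$ has $O(m)$ nonzeros and spectral radius below $s$. Suppose that $s$, $1/\zeta$ and the entries of $L^{-1}$ are polynomially bounded. Given $b$, one can find $y$ with $\|Ly-b\|_2\le\zeta\|b\|_2$ in $m^{1+o(1)}$ time, with high probability (Ahmadinejad et al., 2019, Theorem 2).
- **(F2)** On a graph of size $s$ with polynomially bounded integer costs and capacities, an exact minimum-cost circulation can be found in $s^{1+o(1)}$ time, with high probability (Chen et al., 2022). The same holds for shortest paths when there is no negative cycle (Bernstein et al., 2022).

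## 3. Illustrating the Difficulty

Take a directed cycle $1\to2\to\dots\to n\to1$. Give the first $n/2$ arcs weight $2$ and the others weight $1/2$. The product of the heights is always $1$, so the optimum makes every height equal to $1$. The optimal scores therefore climb by $\ln2$ at each step of the first half, and their range is of order $n$.

Now add an arc of weight $n^{-100}$ from item $n/2+1$ to item $1$. It closes a cycle along which the geometric mean of the heights is at least $2-o(1)$. Thus $R_2^*$ rises from $n$ to at least $(2-o(1))n$.

A single spurious arc, negligible in any usual matrix norm, can therefore change the answer by a constant factor. Any sparse substitute for a graph must also preserve the directions in which scores are free to climb.

## 4. From the Push to RankBoost

Fix $\tau:=n^{-C-3}$ and $\lambda:=\ln(2n^2/\tau)$. We assume $1\le p\le n^{C+2}$; Section 8.3 handles larger $p$. Given current scores $f$, set

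$$h_k:=\max\Big\{H_k(f),\ \big(\tau R_p(f)/n\big)^{1/p}\Big\},\qquad \bar R:=\sum_k h_k^p,\qquad w_k:=\frac{h_k^p}{\bar R},\qquad P(k,i):=\frac{a_{ki}e^{f_k-f_i}}{h_k}. \tag{1}$$

Then $R_p(f)\le\bar R\le(1+\tau)R_p(f)$. The vector $w$ is a probability vector with $w_k\ge\tau/(2n)$, and $P$ has row sums at most $1$. For every positive vector $x$,

$$R_p(f-\ln x)=\bar R\sum_k w_k\Big(\frac{(Px)_k}{x_k}\Big)^p. \tag{2}$$

Define

$$L:=(1+p)I-pP,\qquad G:=L^{-1},\qquad B:=\operatorname{diag}(w)\,G,\qquad \Phi(u):=\sum_{k,i}B(k,i)\,e^{u_i-u_k}.$$

The entry $G(k,i)$ is the probability that a walk from $k$ ends at $i$, if it follows $P$ and stops with probability $1/(1+p)$ before each step. In particular $\Phi(0)\le1$. The function $\Phi$ is RankBoost's objective, at scores $-u$, for the preferences $B$. It captures the possible improvement in $R_p$ up to a logarithmic factor.

**Theorem 3** *(Reduction to RankBoost)*

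*(a) For every $u$, the vector $x=Ge^u$ satisfies $R_p(f-\ln x)\le\bar R\,\Phi(u)$.*

*(b) $\displaystyle\inf_u\Phi(u)\le1-\frac1{7\lambda}\Big(1-\frac{R_p^*}{\bar R}\Big)$.*

**Proof** (a) Put $z=e^u=Lx$. Then $(Px)_k/x_k=1+(1-z_k/x_k)/p$. The $p$th power of this nonnegative number is at most $e^{1-z_k/x_k}\le x_k/z_k$. Substitute into (2).

(b) Take any $f'$ with $R_p(f')\le\bar R$, and put $x=e^{f-f'}$ and $s_k=((Px)_k/x_k)^p$. By (2), $\sum_k w_ks_k=R_p(f')/\bar R\le1$, so $s_k\le e^\lambda$. Let $\theta=1/(7\lambda)$, so that $s_k^\theta\le3/2$, and let $z=Lx^\theta$. The inequalities of Jensen and Bernoulli give

$$\frac{z_k}{x_k^\theta}=1-p\Big(\frac{(Px^\theta)_k}{x_k^\theta}-1\Big)\ge1-p\big(s_k^{\theta/p}-1\big)\ge2-s_k^\theta>0 .$$

The function $v(s)=1/(2-s^\theta)$ is concave on $[0,e^\lambda]$, because

$$s\,(\ln v'(s))'=\theta-1+\frac{2\theta s^\theta}{2-s^\theta}\le7\theta-1\le0.$$

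Hence $v(s)\le1+\theta(s-1)$ there. Since $Gz=x^\theta$,

$$\Phi(\ln z)\le\sum_k w_kv(s_k)\le1-\theta\big(1-R_p(f')/\bar R\big).$$

Take the infimum over $f'$. ■

## 5. A Sparse Model for the RankBoost Problem

The matrix $B$ is dense and describes walks of about $p$ steps, so we can afford neither to write it down nor to simulate its walks. To state what replaces it, we need a way to measure how steeply a vector climbs.

For a nonnegative matrix $M$, define the *tilt* of $M$ by $u$ and the *slope* of $u$ along $M$:

$$M\langle u\rangle(a,b):=M(a,b)\,e^{u_b-u_a},\qquad [u]_M:=\max_{M(a,b)>0}\ \frac{(u_b-u_a)_+}{\ln(n+1/M(a,b))}.$$

An empty maximum is $0$. The slope is positively homogeneous in $u$.

**Lemma 4** *For nonnegative, polynomially bounded matrices of dimension $O(n)$:*

*(a) If $M\le n^{O(1)}M'$, then $[u]_M\lesssim[u]_{M'}$.*

*(b) If $[u]_M\le1$, then $M\langle u\rangle$ is polynomially bounded. If $M\langle u\rangle$ is polynomially bounded, then $[u]_M\lesssim1$.*

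*(c) The slope along a sum of polynomially many matrices, or along a product of $O(1)$ matrices, is $\lesssim$ the largest slope along one of them.*

*(d) Let $M$ be $n\times n$, let $0<\tau'\le1$, and suppose $[u]_M\le1/\ln(2n^2/\tau')$. Then $u_b-u_a\le1$ whenever $M(a,b)\ge\tau'/n^2$, and the remaining entries of $M\langle u\rangle$ sum to at most $e\tau'$.*

**Proof** Part (a) and the second claim of (b) follow from $\ln(n+n^c/t)\le(c+1)\ln(n+1/t)$. If $[u]_M\le\beta\le1$, then an entry $t$ of $M$ tilts to at most $t^{1-\beta}(nt+1)^\beta$, which is increasing in $t$. This gives the first claim of (b). Evaluating this bound and the definition of the slope at $t=\tau'/n^2$ gives (d). Tilting commutes with sums and products, so (b) and homogeneity give (c). ■

Write $\Psi_M(u):=\sum_{a,b}M(a,b)(e^{u_b-u_a}-1)$, so that $\Psi_B=\Phi-\Phi(0)$.

**Theorem 5** *(Sparse Model) Let $p$, $w$ and $P$ be as in Section 4. In $m^{1+o(1)}$ time one can construct, with high probability, a number $1\le N\le n^{o(1)}$ and nonnegative, polynomially bounded $n\times n$ matrices $K$ and $Z$ with $m^{1+o(1)}$ nonzeros. The entries of $K$ sum to at most $2$, and for every $u\in\mathbb R^n$:*

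*(a) $[u]_Z\le N[u]_B$ and $\max\{[u]_B,[u]_K\}\le N[u]_Z$.*

*(b) If $[u]_B\le1/\lambda$ and $[u]_K\le1/\lambda$, then*

$$\Psi_B(u/2)\le\tfrac12\Psi_K(u)+O(\tau),\qquad \Psi_K(u/2)\le\tfrac12\Psi_B(u)+O(\tau).$$

Thus $K$ models the objective, and $Z$ describes a region in which the model can be trusted. The region is defined through $B$ up to a factor $n^{o(1)}$, so it is free of the spurious constraints seen in Section 3. The proof is in Section 9.

## 6. The Algorithm

We minimize a piecewise linear version of $\Psi_K$ over the trusted region. Let $d:=\lceil\log_2(1/\tau)\rceil$. Define $\psi$ on $(-\infty,1]$ by interpolating $e^t-1$ linearly between the nodes $0$ and $\pm2^{-j}$, $0\le j\le d$, and keeping it constant for $t\le-1$. It is convex and nondecreasing. Put

$$\Psi^\circ(u):=\sum_{K(a,b)\ge\tau/n^2}K(a,b)\,\psi(u_b-u_a).$$

Let $\beta:=1/(N\lambda)$. When $Z(a,b)>0$, let $c_{ab}$ be $\min\{n,\ \beta\ln(n+1/Z(a,b))\}$, rounded down to a multiple of $2^{-d}$. Define

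$$\mathcal U:=\{u:\ u_b-u_a\le c_{ab}\text{ whenever }Z(a,b)>0\}.$$

> 1. **Input:** weights $A$, exponent $p$, and scores $f$ with $R_p(f)\le n^{O(1)}R_p^*$.
> 2. **Repeat** $n^{o(1)}$ times:
>    - (a) Form $w$ and $P$ from (1).
>    - (b) Construct $K$ and $Z$ by Theorem 5.
>    - (c) Find $\hat u$ minimizing $\Psi^\circ$ on $\mathcal U$ within $O(\tau)$, by a minimum-cost circulation.
>    - (d) Compute $x\approx Ge^{\hat u/2}$, by applying (F1) to $L\langle\hat u/2\rangle$.
>    - (e) Replace $f$ by $f-\ln x$.
> 3. **Output:** $f$.

Figure 1: One stage of the algorithm. Section 8.3 obtains the starting scores from $O(\log n)$ earlier stages.

## 7. Discussion and Open Problems

### 7.1 Other Hypothesis Spaces

The update $f\mapsto f-\ln(Ge^u)$ need not stay in the span of a given set of weak rankers. Our results therefore apply only to free scores. They concern the exponential objective, which bounds its 0-1 counterpart from above. We claim no approximation ratio for the latter.

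### 7.2 Other Price Functions

Theorem 3 smooths over a walk whose length matches the steepness of the price. A price whose steepness changes abruptly, such as a linear price with a hard cap, has no single such length. Whether every convex increasing price can be handled in almost-linear time remains open.

### 7.3 Practical Running Time

The factor $m^{o(1)}$ is large, and we have not analyzed bit complexity. The reduction of Theorem 3 is simple, however, and could be combined with any method for the RankBoost problem.

## 8. Proof of Theorem 1 and Corollary 2

### 8.1 Solving the Model

Every $u\in\mathcal U$ has $[u]_Z\le\beta$, so $[u]_B$ and $[u]_K$ are at most $1/\lambda$. By Lemma 4(d), all arguments of $\psi$ in $\Psi^\circ(u)$ are at most $1$. Conversely, $\mathcal U$ contains every $u$ with $[u]_Z\le\beta/2$ and range at most $n$.

We claim that for $t\le1$,

$$e^t-1\le\psi(t),\qquad \psi(t/8)\le\tfrac18(e^t-1)+\tau. \tag{3}$$

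The first inequality holds because $e^t$ is convex and increasing. For the second, the interpolation interval containing $s\in[-1,1]$ has length at most $\max\{|s|,\tau\}$, so $\psi(s)\le s+2s^2+\tau$. For $-2\le t\le1$, combine this with $e^t-1\ge t+t^2/4$. For $t<-2$, use $\psi(t/8)\le\psi(-1/4)\le-1/8+\tau$.

By (3) and Lemma 4(d), for $u\in\mathcal U$,

$$\Psi_K(u)\le\Psi^\circ(u)+O(\tau),\qquad \Psi^\circ(u/8)\le\tfrac18\Psi_K(u)+O(\tau). \tag{4}$$

Up to an additive constant, $\Psi^\circ$ is a sum of $m^{1+o(1)}$ terms $\kappa_j(u_{b_j}-u_{a_j}-t_j)_+$ with $\kappa_j\ge0$. Round each $\kappa_j$ down to a multiple of $2^{-d}/n^3$. This changes the sum on $\mathcal U$ by $O(\tau)$.

Form a circulation problem with an arc $(a_j,b_j)$ of capacity $\kappa_j$ and cost $t_j$ for each term. For each constraint of $\mathcal U$, add an arc $(a,b)$ of cost $c_{ab}>0$ and capacity $1+\sum_j\kappa_j$. In a cycle decomposition of an optimal circulation, every cycle has nonpositive cost and so uses an arc of the first kind. Hence no arc of the second kind is saturated.

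Let $\hat u$ be the shortest-path distances in the residual graph from a new source, joined to every vertex at cost zero. Then $\hat u\in\mathcal U$, and complementary slackness shows that it minimizes the rounded sum. After scaling, all data are polynomially bounded integers. Thus (F2) carries out Step 2(c) in $m^{1+o(1)}$ time.

### 8.2 Progress in One Iteration

Take any $u'$ with $\Phi(u')\le1$. Sort its coordinates, and shrink to $\lambda$ every gap between consecutive values that exceeds $\lambda$. Call the result $u^*$. It has range at most $n\lambda$, and

$$u^*_b-u^*_a\le\max\{u'_b-u'_a,\ -\lambda\}.$$

Hence $\Phi(u^*)\le\Phi(u')+\tau\le2$. Every entry of $B\langle u^*\rangle$ is then at most $2$, so $[u^*]_B\le2$.

Put $\vartheta=1/(4N^2\lambda)$ and $v=\vartheta u^*$. By Theorem 5(a), $[v]_Z\le\beta/2$. Also $v$ has range at most $n$. Thus $v$, $v/2$ and $v/16$ lie in $\mathcal U$. Theorem 5(b), (4), the choice of $\hat u$ and convexity give the following chain, in which each inequality holds up to $O(\tau)$:

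$$\Psi_B(\hat u/2)\le\tfrac12\Psi_K(\hat u)\le\tfrac12\Psi^\circ(\hat u)\le\tfrac12\Psi^\circ(v/16)\le\tfrac1{16}\Psi_K(v/2)\le\tfrac1{32}\Psi_B(v)\le\tfrac{\vartheta}{32}\Psi_B(u^*).$$

Since $\Phi(0)\le1$, taking the infimum over $u'$ yields

$$\Phi(\hat u/2)\le1-\tfrac{\vartheta}{32}\,(1-\inf\Phi)+O(\tau). \tag{5}$$

Write $u=\hat u/2$. Since $[u]_B\le1$ and $w_k\ge\tau/(2n)$, the matrix $G\langle u\rangle=L\langle u\rangle^{-1}$ is polynomially bounded. Tilting preserves eigenvalues, so (F1) applies. It gives $y$ such that all entries of $r:=L\langle u\rangle y$ lie in $[1-\tau,1+\tau]$.

Set $x=e^uy$. Then $x=Ge^{u+\ln r}$ exactly, and $\Phi(u+\ln r)\le(1+3\tau)\Phi(u)$. Combining (5) with both parts of Theorem 3 gives

$$R_p(f-\ln x)-R_p^*\le\Big(1-\frac1\alpha\Big)\big(R_p(f)-R_p^*\big)+O(\tau)R_p(f),\qquad \alpha:=\frac{224\lambda}{\vartheta}=n^{o(1)}.$$

So $O(\alpha\log n)$ iterations turn a polynomial approximation of $R_p^*$ into one with ratio $1+O(\alpha\tau)\le1+n^{-C-1}$.

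### 8.3 Starting Points and Large $p$

First consider $p=1$, and replace each nonzero weight by $a_{ki}^\gamma$, with $\gamma$ a power of $1/2$. When $\gamma\le n^{-C}$, the weights lie in $[1/e,e]$. The optimum is then at least $1/e$, so $f=0$ is an $e^2m$-approximation. If $f$ is a 2-approximation for $\gamma$, then $2f$ is a $4m$-approximation for $2\gamma$, because $\sum t_e^2\le(\sum t_e)^2\le m\sum t_e^2$ for nonnegative numbers $t_e$ indexed by the arcs. Thus $O(\log n)$ stages reach $\gamma=1$.

Next we increase the exponent. If $s\le s'\le2s$, then $\|H\|_{s'}\le\|H\|_s\le n^{1/s-1/s'}\|H\|_{s'}$. A 2-approximation for $R_s$ is therefore a $4n$-approximation for $R_{s'}$. Another $O(\log n)$ stages reach any $p\le p_0:=n^{C+2}$.

For $p>p_0$, including $p=\infty$, use the scores found for $p_0$. This loses a factor of at most $n^{1/p_0}\le1+n^{-C-1}$. A union bound over the $n^{o(1)}$ iterations completes the proof of Theorem 1. ■

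**Proof** *(Of Corollary 2)* For (a), apply Theorem 1 with $2C+1$ in place of $C$.

For (b), let $S^*$ be the infimum. Evaluating at $f=0$ shows that $\ln(2S^*)\le2n^{C+1}$. Take $p=n^{3C+4}$ and apply (a), with a larger constant, to $I+A/p$. The heights for this matrix are $1+H_k/p$. Since $(1+t/p)^p\le e^t$, we obtain $f$ with

$$\sum_k\big(1+H_k(f)/p\big)^p\le(1+n^{-C-1})S^*.$$

This forces $H_k(f)\le4n^{C+1}$ for every $k$. The claim follows from $e^t\le(1+t/p)^p\,e^{t^2/(2p)}$ for $t\ge0$. ■

## 9. Proof of Theorem 5

We represent $B$ by walks through a sparse network. We then repeatedly shorten the walks by the factor

$$q:=2^{\lceil\sqrt{\log_2n}\,\rceil}$$

and sparsify the result. After $O(\sqrt{\log n})$ rounds, almost every walk is a single arc. The main work is to show that each round distorts slopes by only a polylogarithmic factor.

### 9.1 Approximation and Networks

For a nonnegative square matrix $W$, let $E_W(x):=\sum_{a,b}W(a,b)|x_a-x_b|^2$. Write $\tilde W\approx_\varepsilon W$ if $\tilde W$ is nonnegative, has the same row and column sums as $W$, and

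$$|x^T(\tilde W-W)y|\le\varepsilon\,\big(E_W(x)+E_W(y)\big)\quad\text{for all real }x,y. \tag{6}$$

For complex vectors, (6) then holds with $2\varepsilon$. The relation is preserved by sums.

For real $x$ we have $E_{\tilde W}(x)-E_W(x)=-2x^T(\tilde W-W)x$, so the two energies agree within a factor $1\pm4\varepsilon$. Consequently $W\approx_{2\varepsilon}\tilde W$ when $\varepsilon\le1/8$. Also, $r$ successive $\varepsilon$-approximations form a $2r\varepsilon$-approximation when $r\varepsilon\le1/8$.

Let $V$ be the set of items and $F$ a disjoint copy of it. A *network* is a nonnegative matrix $W$ on $V\cup F$ such that, for each $a\in F$:

- row $a$ and column $a$ have the same sum $D_a$;
- $W(a,V):=\sum_{b\in V}W(a,b)$ is positive.

With $D=\operatorname{diag}(D_a)$, define its *Green matrix* and its *excursion matrix* by

$$\Gamma:=(D-W_{FF})^{-1},\qquad B_W:=W_{VV}+W_{VF}\,\Gamma\,W_{FV}.$$

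We have $\Gamma W_{FV}\mathbf 1=\mathbf 1$ and $\mathbf 1^TW_{VF}\Gamma=\mathbf 1^T$. Hence the row and column sums of $B_W$ are those of $W$ at the vertices of $V$.

**Lemma 6** *If $W$ and $\tilde W$ are networks and $\tilde W\approx_\varepsilon W$ with $\varepsilon\le1/20$, then $B_{\tilde W}\approx_{2\varepsilon}B_W$.*

**Proof** Extend $x,y\in\mathbb R^V$ to $V\cup F$ by $\check x_F^T=x^T\tilde W_{VF}\tilde\Gamma$ and $\hat y_F=\Gamma W_{FV}y$. Then $W\hat y$ equals $B_Wy$ on $V$ and $D\hat y_F$ on $F$. Likewise $\check x^T\tilde W$ equals $x^TB_{\tilde W}$ on $V$ and $\check x_F^TD$ on $F$. Expanding gives

$$E_W(\hat y)=E_{B_W}(y),\qquad E_{\tilde W}(\check x)=E_{B_{\tilde W}}(x),\qquad x^T(B_{\tilde W}-B_W)y=\check x^T(\tilde W-W)\hat y.$$

By (6), the last quantity has absolute value at most $\varepsilon\big(\frac54E_{B_{\tilde W}}(x)+E_{B_W}(y)\big)$. Taking $y=x$ shows that $E_{B_{\tilde W}}\le1.3\,E_{B_W}$, and the lemma follows. ■

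The next lemma is proved in the Appendix. Its unbiasedness is what keeps spurious arcs out.

**Lemma 7** *Let $\Pi$ be a product of $n^{o(1)}$ nonnegative matrices on $V\cup F$ with $s$ nonzeros in total, and let $n^{-o(1)}\le\varepsilon\le1/20$. One can sample a nonnegative $\tilde\Pi$ with $\mathbb E\tilde\Pi=\Pi$ such that, with high probability, $\tilde\Pi\approx_\varepsilon\Pi$, the matrix $\tilde\Pi$ has $n^{1+o(1)}$ nonzeros, and the time used is $(s+n)\,n^{o(1)}$.*

### 9.2 Exponential Decay Survives Approximation

Fix a smooth function $\chi$ with $0\le\chi(t)\le e^t$ that equals $e^t$ for $t\le2$ and vanishes for $t\ge3$. It is a Schwartz function, so

$$\chi(t)=\int\hat\chi(\omega)\,e^{\mathrm i\omega t}\,d\omega,\qquad \int(1+\omega^2)\,|\hat\chi(\omega)|\,d\omega<\infty. \tag{7}$$

This lets us replace real exponentials, whose range may be enormous, by complex exponentials of modulus one.

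**Lemma 8** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $W$ and $\tilde W$ be polynomially bounded networks with $\tilde W\approx_{\varepsilon_0}W$. Suppose $W(a,V)$ and $\tilde W(a,V)$ are at least $n^{-O(1)}$ for all $a\in F$. Then for every $u$,*

$$[u]_{\tilde\Gamma}\lesssim\log n\cdot\max\{[u]_W,\ [u]_{\tilde W},\ [u]_\Gamma\}.$$

**Proof** The assumptions make $\Gamma$ and $\tilde\Gamma$ polynomially bounded. By homogeneity, it suffices to show $[u]_{\tilde\Gamma}\lesssim\log n$ when the maximum is at most $1$.

On $F$, let $x=\Gamma e^u$ and $y=\Gamma^Te^{-u}$. By Lemma 4(b) and $\Gamma(a,a)\ge1/D_a$, the numbers $x_ae^{-u_a}$ and $y_ae^{u_a}$ lie between $n^{-O(1)}$ and $n^{O(1)}$. Let $\theta=c/\ln n$ for a sufficiently small constant $c>0$, and put $X=x^\theta$, $Y=y^\theta$ and $\kappa=XY$. Then

$$|\ln X_a-\theta u_a|\le\tfrac14,\qquad |\ln Y_a+\theta u_a|\le\tfrac14,\qquad \tfrac12\le\kappa_a\le2. \tag{8}$$

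Define $Q=\operatorname{diag}(Y)(D-W_{FF})\operatorname{diag}(X)$, and define $\tilde Q$ in the same way from $\tilde W$. We bound the quadratic form of $Q$ from below and then show that the form of $Q-\tilde Q$ is small in comparison.

*Lower bound for $Q$.* For $a,b\in F$, write $s_{ab}=X_b/X_a$ and $t_{ab}=Y_a/Y_b$. Since $(s^r-1)/r$ is nondecreasing in $r>0$ and $1/\theta\ge2$,

$$s+\tfrac12(s-1)^2\le1+\theta\,(s^{1/\theta}-1)\qquad(s\ge0).$$

Sum this over row $a$ of $W$, taking $s=s_{ab}$ for $b\in F$ and $s=0$ for $b\in V$. Because $W_{FF}x\le Dx$, the right side sums to at most $D_a$. Therefore

$$(Q\mathbf 1)_a\ge\frac{\kappa_a}2\Big(W(a,V)+\sum_{b\in F}W(a,b)(s_{ab}-1)^2\Big).$$

The same argument for columns gives

$$(Q^T\mathbf 1)_b\ge\frac{\kappa_b}2\Big(W(V,b)+\sum_{a\in F}W(a,b)(t_{ab}-1)^2\Big).$$

Let $\varphi\in\mathbb R^F$, extended by zero to $V$. We have the identity

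$$2\varphi^TQ\varphi=\sum_{a,b\in F}W(a,b)\,Y_aX_b\,(\varphi_a-\varphi_b)^2+\sum_{a\in F}\big(Q\mathbf 1+Q^T\mathbf 1\big)_a\,\varphi_a^2 .$$

Set $\delta_{ab}=\min\{1,\ \ln^2s_{ab}+\ln^2t_{ab}\}$ and

$$\mathcal D(\varphi):=E_W(\varphi)+\sum_{a,b\in F}W(a,b)\,\delta_{ab}\,(\varphi_a^2+\varphi_b^2).$$

We claim that for an absolute constant $c_1>0$,

$$\varphi^TQ\varphi\ge c_1\mathcal D(\varphi). \tag{9}$$

We check this arc by arc. Arcs between $F$ and $V$ are covered by the terms $W(a,V)$ and $W(V,b)$. An arc inside $F$ contributes to $2\varphi^TQ\varphi$ at least $W(a,b)$ times

$$Y_aX_b(\varphi_a-\varphi_b)^2+\tfrac14(s_{ab}-1)^2\varphi_a^2+\tfrac14(t_{ab}-1)^2\varphi_b^2 .$$

Note that $Y_aX_b=\kappa_as_{ab}=\kappa_bt_{ab}$. If this number is at most $1/4$, then $s_{ab},t_{ab}\le1/2$, and the display is at least $(\varphi_a^2+\varphi_b^2)/16$.

Otherwise the first term controls $(\varphi_a-\varphi_b)^2$. The other two control $\min\{1,\ln^2s_{ab}\}\varphi_a^2$ and $\min\{1,\ln^2t_{ab}\}\varphi_b^2$, because

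$$\min\{1,\ln^2s\}\le3(s-1)^2\qquad(s>0). \tag{10}$$

The inequality $\varphi_b^2\le2\varphi_a^2+2(\varphi_a-\varphi_b)^2$ and its mirror image supply the remaining terms. This proves (9).

*Bound on $Q-\tilde Q$.* We have

$$\varphi^T(Q-\tilde Q)\varphi=\sum_{a,b\in F}(\tilde W-W)(a,b)\,\kappa_a\varphi_a\varphi_b\,s_{ab}.$$

Let $\tau'=\min\{1,\min_{a\in F}W(a,V)\}/n$. For $c$ small enough, Lemma 4(d) applies to $\theta u$ along both $W_{FF}$ and $\tilde W_{FF}$. With (8), it shows that replacing $s_{ab}$ by $\chi(\ln s_{ab})$ changes the sum by $O(\tau')\|\varphi\|_2^2$. By (7), the new sum equals

$$\int\hat\chi(\omega)\,\big(\kappa\varphi X^{-\mathrm i\omega}\big)^T(\tilde W-W)\big(\varphi X^{\mathrm i\omega}\big)\,d\omega ,$$

where both vectors are zero on $V$.

Let $\zeta$ be either $\kappa X^{-\mathrm i\omega}$ or $X^{\mathrm i\omega}$. Then $|\zeta|\le2$. Since $\kappa_b/\kappa_a=s_{ab}/t_{ab}$, the quantity $|\zeta_a-\zeta_b|^2$ is at most an absolute constant times $(1+\omega^2)\delta_{ab}$. Hence $E_W(\varphi\zeta)$ is at most an absolute constant times $(1+\omega^2)\mathcal D(\varphi)$. By (6) and (7), the integral has absolute value at most $c_1\mathcal D(\varphi)/2$ if $\varepsilon_0$ is small enough.

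*Conclusion.* Since $\mathcal D(\varphi)\ge n\tau'\|\varphi\|_2^2$, we obtain $\varphi^T\tilde Q\varphi\ge n^{-O(1)}\|\varphi\|_2^2$ for every $\varphi$. Thus $\tilde Q^{-1}$ is polynomially bounded. Its entries are $\tilde\Gamma(a,b)/(X_aY_b)$, so (8) shows that $\tilde\Gamma\langle\theta u\rangle$ is polynomially bounded. Lemma 4(b) gives $[u]_{\tilde\Gamma}\lesssim1/\theta$. ■

### 9.3 Shortcuts for Short Walks

Lemma 8 needs slopes along both networks, and one of the two will be dense. A few simulated walks control the slope along the dense one.

**Lemma 9** *Let $M\ge0$ be $n\times n$ with row sums at most $1$, and let $S=\sum_{t<q}M^t$. From each vertex, run $O(\log n)$ independent walks of $q-1$ steps, where a walk dies with the probability missing from its current row. Let $T(a,b)=1$ if a walk from $a$ visits $b$, and $T(a,b)=0$ otherwise. With high probability, for all $u$,*

$$[u]_T\lesssim[u]_S,\qquad [u]_S\lesssim\log n\cdot\max\{[u]_T,[u]_M\}.$$

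**Proof** We have $\mathbb ET\le O(\log n)S$. By Markov's inequality, $T\le n^{O(1)}S$ with high probability. This gives the first bound.

For the second, fix a target $v$ and put $h(a,t)=M^t(a,v)$. Fix $(a,t)$ with $1\le t<q$ and $\eta:=h(a,t)>0$. Call a pair $(b,s)$ *better* if $h(b,s)\ge2\eta$ or $(b,s)=(v,0)$. Call $(b,s)$ *useful* if there is a better pair $(b',s-1)$ with

$$M(b,b')\,h(b',s-1)\ge\eta/(2nq).$$

Along a walk $a=b_0,b_1,\dots$, the process $h(b_j,t-j)$ is a martingale, with value $0$ after death. Stop it at the first pair that is better or useful, or at $j=t$.

Steps from pairs that are not useful to pairs that are better contribute at most $q\cdot n\cdot\eta/(2nq)=\eta/2$ to the stopped expectation. A stop at a useful pair that is not better has value below $2\eta$. Every other stop has value $0$. So the walk visits a useful pair with probability at least $1/4$. A union bound over $(v,a,t)$ shows that, with high probability, one of the simulated walks does so in every case.

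Now suppose $[u]_T\le1$ and $[u]_M\le1$. One arc of $T$ followed by one arc of $M$ leads from $(a,t)$ to a better pair, with value $\eta'\ge\eta$. Along these two arcs, $u$ increases by at most

$$\ln(n+1)+\ln(n+2nq\,\eta'/\eta)=O(\log n)+\ln(\eta'/\eta).$$

Since $h\le1$, repeating this move reaches $(v,0)$ within $1+\log_2(1/\eta)$ moves. Thus $u_v-u_a\lesssim\log n\cdot(1+\ln(1/\eta))$, which gives $[u]_{M^t}\lesssim\log n$. Lemma 4(c) completes the proof. ■

### 9.4 The Construction

**The first network.** By (F1), find $\mu$ and $\sigma$ such that $\hat w:=L^T\mu$ and $r:=L\sigma$ agree with $w$ and $\mathbf 1$ within entrywise factors $1\pm\tau$. We have $G\ge I/(1+p)$ and $G\mathbf 1\le\mathbf 1$, so all entries of $\mu$ and $\sigma$ lie in $[n^{-O(1)},\,1+\tau]$. Write $a'\in F$ for the copy of $a\in V$. Let the nonzero entries of $W_0$ be

$$W_0(a,a')=\hat w_a\sigma_a,\qquad W_0(a',b')=p\,\mu_aP(a,b)\,\sigma_b,\qquad W_0(a',a)=\mu_ar_a .$$

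This is a network with $D_{a'}=(1+p)\mu_a\sigma_a$, and

$$\Gamma_0=\operatorname{diag}(\sigma)^{-1}G\operatorname{diag}(\mu)^{-1},\qquad B_{W_0}=\operatorname{diag}(\hat w)\,G\operatorname{diag}(r).$$

The row sums of $D^{-1}(W_0)_{FF}$ are at most $1-1/(4p)$.

**Thinning.** Given a network $W$, put $M=D^{-1}W_{FF}$, $U=D^{-1}W_{FV}$ and $S=\sum_{t<q}M^t$. Define $W'$ by

$$W'_{FF}=\tfrac1qDM^q,\qquad W'_{FV}=\tfrac1qDSU,\qquad W'_{VF}=\tfrac1qW_{VF}S,$$

$$W'_{VV}=W_{VV}+\sum_{t<q}\Big(1-\frac{t+1}q\Big)W_{VF}M^tU.$$

This records every $q$th visit of a walk to $F$, starting from a uniformly random offset.

The identities $U\mathbf 1=(I-M)\mathbf 1$ and $\mathbf 1^TW_{VF}=\mathbf 1^TD(I-M)$ show that $W'$ is a network with $D'=D/q$. Its Green matrix is $\Gamma'=q(I-M^q)^{-1}D^{-1}$, so

$$\Gamma'\le q\Gamma,\qquad \Gamma=\tfrac1qS\Gamma',\qquad S\le\Gamma D. \tag{11}$$

The coefficient of $M^t$ in $S(I-M^q)^{-1}S=S(I-M)^{-1}$ is $\min\{t+1,q\}$. Hence $B_{W'}=B_W$.

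**Iteration.** Let $J$ be the least integer with $q^J\ge8np/\tau$. Then $J=O(\sqrt{\log n})$, and $q^J$ is polynomially bounded. Let $\varepsilon=c_0/J$ for a sufficiently small absolute constant $c_0$.

For $j=0,\dots,J-1$, the thinned network $W_j'$ is a sum of $O(q)$ products, each supported in one of the four blocks. Apply Lemma 7 to each product, and let $W_{j+1}$ be the sum of the results. Also construct $T_j$ from $M_j$ by Lemma 9. Each $W_{j+1}$ has $n^{1+o(1)}$ nonzeros regardless of the size of $W_j$, so the total time is $m^{1+o(1)}$.

With high probability, for every $j$,

$$W_{j+1}\approx_\varepsilon W_j',\qquad W_{j+1}\le n^{O(1)}W_j'. \tag{12}$$

The second statement follows from unbiasedness and Markov's inequality.

Each block keeps its own row and column sums. Thus $W_j$ is a network with $D_j=D_0/q^j$, and the row sums of $M_j$ are at most $(1-1/(4p))^{q^j}$. It follows that all the networks and Green matrices are polynomially bounded. It also follows that $W_j(a,V)$ and $W_j'(a,V)$ are at least $n^{-O(1)}$ for $a\in F$. The exponents in these bounds do not depend on $j$.

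Finally, let $K=(W_J)_{VV}$. Let $Z$ be the sum of all the $W_j$ and $T_j$, after identifying each $a'$ with $a$.

### 9.5 Proof of Theorem 5(a)

Extend $u$ to $F$ by $u_{a'}=u_a$. By Lemma 4, $[u]_Z$ agrees within constant factors with the largest of the $[u]_{W_j}$ and $[u]_{T_j}$. Likewise $[u]_B$, $[u]_G$ and $[u]_{\Gamma_0}$ agree within constant factors. Since $G\ge pP/(1+p)^2$, we also have $[u]_{W_0}\lesssim[u]_B$.

We have $M^t\le S$ for $t<q$, and $M^q\le SM$. The thinning formulas and Lemma 4 therefore give

$$[u]_{W_j'}\lesssim\max\{[u]_{W_j},[u]_{S_j}\}. \tag{13}$$

*From $B$ to $Z$.* Let $\ell_j=\max\{[u]_{W_j},[u]_{\Gamma_j}\}$. By (11), (12), (13) and Lemma 9, the slopes along $S_j$, $T_j$, $W_j'$, $\Gamma_j'$ and $W_{j+1}$ are all $\lesssim\ell_j$. Lemma 8, applied to $W_{j+1}\approx_\varepsilon W_j'$, gives $\ell_{j+1}\lesssim\ell_j\log n$. Hence

$$[u]_Z\le(\log n)^{O(J)}[u]_B.$$

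*From $Z$ to $B$.* Suppose $[u]_Z\le1$. The entries of $M_J$ are at most $e^{-2n}$, and $[u]_{M_J}\lesssim1$. Choose a constant $c>0$ with $[cu]_{M_J}\le1/2$. The entries of $M_J\langle cu\rangle$ are then at most $\sqrt2\,e^{-n}$. Summing the Neumann series shows that $\Gamma_J\langle cu\rangle$ is polynomially bounded, so $[u]_{\Gamma_J}\lesssim1$.

For each $j<J$, Lemma 9 and (13) show that $[u]_{S_j}$ and $[u]_{W_j'}$ are $\lesssim\log n$. Apply Lemma 8 in the opposite direction, to $W_j'\approx_{2\varepsilon}W_{j+1}$, and then use $\Gamma_j=S_j\Gamma_j'/q$. This gives

$$[u]_{\Gamma_j}\lesssim\log n\cdot\max\{\log n,\ [u]_{\Gamma_{j+1}}\}.$$

Descending to $j=0$ yields $[u]_B\le(\log n)^{O(J)}$. Also $[u]_K\le[u]_Z$, because $K\le Z$. By homogeneity, part (a) holds with $N=(\log n)^{O(J)}=n^{o(1)}$. ■

### 9.6 Proof of Theorem 5(b)

Thinning preserves the excursion matrix, so (12) and Lemma 6 give $B_{W_J}\approx_{4c_0}B_{W_0}$. The entries of $B_{W_0}-B$ have total absolute value $O(\tau)$. The matrix $B_{W_J}-K$ is nonnegative, and its entries sum to

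$$\mathbf 1^T(W_J)_{VF}\mathbf 1\le\operatorname{tr}D_J\le\tau.$$

In particular, the total weights of $B$ and $K$ differ by $O(\tau)$, so that of $K$ is at most $2$.

Let $v=u/2$, and let $M$ be either $B$ or $K$. Apply (6) to the vectors $e^{-\mathrm i\omega v}$ and $e^{\mathrm i\omega v}$, measuring energy in $B_{W_0}$ or $B_{W_J}$, respectively. Then integrate using (7) and $|e^{\mathrm i\omega t}-1|^2\le4(1+\omega^2)\min\{1,t^2\}$. For $c_0$ small enough, this gives

$$\Big|\sum_{a,b}(K-B)(a,b)\,\chi(v_b-v_a)\Big|\le\frac16\sum_{a,b}M(a,b)\min\{1,(v_b-v_a)^2\}+O(\tau).$$

By the slope assumptions and Lemma 4(d), replacing $\chi$ by the exponential changes the left side by $O(\tau)$. Using (10), we obtain

$$|\Psi_K(v)-\Psi_B(v)|\le\frac12\sum_{a,b}M(a,b)\,(e^{v_b-v_a}-1)^2+O(\tau).$$

Finally, the identity $(s-1)+\frac12(s-1)^2=\frac12(s^2-1)$ gives

$$\Psi_M(v)+\frac12\sum_{a,b}M(a,b)\,(e^{v_b-v_a}-1)^2=\frac12\Psi_M(u).$$

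The choices $M=K$ and $M=B$ yield the two inequalities of part (b). ■

## 10. Conclusions

With free scores and the exponential loss, the P-Norm Push on a preference graph can be minimized to inverse-polynomial accuracy in almost-linear time, uniformly in $p$, under the assumptions of Theorem 1. A push of strength $p$ behaves like RankBoost on walks of about $p$ steps. Those walks can be compressed into a sparse graph while preserving both the objective and the directions in which scores may climb.

## Appendix A.

We prove Lemma 7. The method is the cycle sampling of Chu et al. (2018), applied to a bipartite graph as in Ahmadinejad et al. (2023). We include the argument because we need it to be unbiased and to allow arbitrary real weights.

We use three published results. In the first two, the graph is undirected with $\nu$ vertices and $s$ edges, and the guarantees hold with high probability.

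- **(F3)** For positive edge lengths, a subgraph with $\nu\log^{O(1)}\nu$ edges that preserves all distances within a factor $O(\log\nu)$ can be found in nearly linear time (Baswana and Sen, 2007). Such a subgraph is called a spanner.
- **(F4)** All but $\nu^{1+o(1)}$ edges can be partitioned into cycles of length $\nu^{o(1)}$, in $(s+\nu)\nu^{o(1)}$ time (Chu et al., 2018).
- **(F5)** Suppose $\nu\times\nu$ matrices $N_j$ satisfy $\|\sum N_jN_j^T\|\le\sigma^2$ and $\|\sum N_j^TN_j\|\le\sigma^2$. With independent fair signs, $\|\sum\pm N_j\|\ge t$ has probability at most $2\nu e^{-t^2/(2\sigma^2)}$ (Tropp, 2012).

**Proof** *(Of Lemma 7)*

*One matrix.* Let $W$ be a nonnegative rectangular matrix with $\nu\le n^{O(1)}$ rows and columns in total. Regard it as a square matrix on the disjoint union of its row and column sets, so that its graph is bipartite. Let $\eta\ge n^{-o(1)}$ be small. We construct an unbiased $\tilde W\approx_\eta W$ with $\nu n^{o(1)}$ nonzeros, in rounds.

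In each round, give edge $e$ the length $1/W(e)$. Set aside $t$ spanners in succession, each taken from the edges not yet set aside. A remaining edge $e=(a,b)$ then has $t$ edge-disjoint paths between its ends, each of length $O(\log n)/W(e)$. By Cauchy–Schwarz,

$$W(e)(x_a-x_b)^2\le\frac{O(\log n)}t\,E_W(x). \tag{14}$$

Apply (F4) to the remaining edges, obtaining cycles of length at most $\ell=n^{o(1)}$. Each cycle $\gamma$ has even length. Let $\omega$ be its smallest weight, and let $\Delta_\gamma$ have entries $+\omega$ and $-\omega$ alternately around it. Add $\sum_\gamma\pm\Delta_\gamma$ to $W$, with independent fair signs. This preserves nonnegativity, all row and column sums, and the expectation.

Let $E_\gamma$ be the part of $E_W$ that comes from the edges of $\gamma$. The row and column sums of $\Delta_\gamma$ vanish, and $x$ varies on $\gamma$ by at most $\sqrt{\ell E_\gamma(x)/\omega}$. Therefore

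$$|x^T\Delta_\gamma y|\le\ell^2\sqrt{E_\gamma(x)E_\gamma(y)}. \tag{15}$$

Also $\sum_\gamma E_\gamma\le E_W$, and (14) gives $E_\gamma\le O(\ell\log n/t)\,E_W$.

Let $\mathcal L$ be the matrix of the quadratic form $E_W$, and put $N_\gamma=\mathcal L^{+/2}\Delta_\gamma\mathcal L^{+/2}$, where $\mathcal L^{+/2}$ is the square root of the pseudoinverse. By (15), $\Delta_\gamma$ vanishes on $\ker\mathcal L$ from both sides. The bounds above show that (F5) applies with $\sigma^2=O(\ell^5\log n/t)$. With high probability, the round is therefore an $O(\ell^{5/2}\log n/\sqrt t)$-approximation.

Each cycle loses an edge with probability at least $1/2$. While the number of edges exceeds a threshold of size $t\nu n^{o(1)}$, at least half of the edges lie in cycles, so a round removes an expected fraction of at least $1/(4\ell)$ of them. Thus $r=O(\ell\log n)$ rounds reach the threshold with high probability. Choose $t=n^{o(1)}$ so that each round is an $\eta/(2r)$-approximation. The result is the required $\tilde W$, and the time is $n^{o(1)}$ times the input size.

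*Products.* Let $\Pi=M_1\cdots M_t$, and put $d_j=M_{j+1}\cdots M_t\mathbf 1$. Delete intermediate indices at which $d_j$ vanishes. Replace $M_1$ by $M_1\operatorname{diag}(d_1)$, and replace each later $M_j$ by $\operatorname{diag}(d_{j-1})^{-1}M_j\operatorname{diag}(d_j)$. The product is unchanged, and all factors after the first are now stochastic.

An entry of a row can be selected by successive bisection. So each stochastic factor splits into $O(\log n)$ stochastic factors, each with at most two nonzeros per row and dimensions $O(s+n)$. After appending an identity, we have $\Pi=\Pi_0Q_1\cdots Q_r$ with $1\le r\le n^{o(1)}$.

For $j=1,\dots,r$, form $Y=\Pi_{j-1}Q_j$, which has at most twice as many nonzeros as $\Pi_{j-1}$. Sparsify it as above, with $\eta=\varepsilon/(2r)$, to obtain $\Pi_j$.

Put $Q=Q_{j+1}\cdots Q_r$. Apply (6) on the disjoint union of the rows and columns of $Y$, to the vectors $(x,Qx)$ and $(y,Qy)$. By Jensen's inequality,

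$$\sum_{a,c}Y(a,c)\big(x_a-(Qx)_c\big)^2\le E_{YQ}(x),$$

and likewise for $y$. The matrices $\Pi_jQ$ and $YQ$ also have the same row and column sums. Hence $\Pi_jQ\approx_\eta YQ$.

Chaining these $r$ approximations gives $\Pi_r\approx_\varepsilon\Pi$. Every step is either an unbiased sampling or a multiplication by a fixed matrix, so $\mathbb E\Pi_r=\Pi$. The last matrix has $O(n)$ rows and columns, and therefore $n^{1+o(1)}$ nonzeros. Each of the $r$ steps takes $(s+n)n^{o(1)}$ time. ■
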